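# CIDER: Near-Optimal Circuit Discovery in Polynomial Time for GNNs with Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuit discovery asks for a set of at most $k$ weights that is sufficient and necessary for a behavior under activation patching. Existing methods optimize a surrogate, stop at a local optimum, or take exponential time. This paper gives a polynomial-time approximation scheme for the actual objective. It applies to graph neural networks (GNNs) of fixed depth and arbitrary width whose weight matrices have bounded Frobenius norm, the norm that weight decay controls. The algorithm needs neither data nor a behavior. From the weights alone, it computes a list of circuits with at most $k$ edges whose length does not depend on the width or on $k$. Every circuit with at most $k$ edges is matched by a listed one, to error $\varepsilon$, on all graphs and under all corruptions at once. The norm condition is sharp: if a single matrix is bounded only in a Schatten $p$-norm with $p>2$, the problem is NP-hard even with an almost linear increase in the budget.

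## 1 Introduction and Related Work

A circuit is judged by two interventions. It is *sufficient* if the output survives the corruption of everything else, and *necessary* if corrupting it alone has the effect of corrupting the input. GRACE (Anonymous, 2027) applies these tests to GNNs, with single weight entries as edges. It poses two tasks: find all behaviors of a model, and find a circuit for each. What it optimizes, however, is the total attribution score (Hanna et al., 2024) under an edge budget. It proves this surrogate NP-hard and uses a greedy heuristic. Even the exact optimum of the surrogate can fail both tests (§2.2).

The known results for the tests themselves are mostly negative. Adolfi et al. (2025) prove hardness and inapproximability for many circuit queries with unrestricted weights. Hadad et al. (2026) obtain verified circuits that are locally minimal or subset-minimal, but minimum size requires an exponential search in the worst case. Anani et al. (2026) certify stability rather than optimality. Pruning theory bounds the size of a compressed network, and it either changes the surviving weights (Aghasi et al., 2018; El Cheairi et al., 2025) or assumes random ones (Malach et al., 2020). I know of no earlier polynomial-time algorithm that competes with the best circuit of a given deep network under only a norm bound.

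GRACE's models are trained with weight decay, which controls Frobenius norms independently of width. Two obstacles stand between this fact and an algorithm.

**Roadblock 1: describing circuits.** Small norms do not make circuits small. A model may spread a computation over all its weights, so the budget $k$ can be a constant fraction of the edges. Enumeration requires a much shorter description of a circuit.

**Roadblock 2: realizing descriptions.** Sampling gives short descriptions by rescaling a few weights, and a circuit cannot rescale anything. One must decide which descriptions come from actual sets of $k$ edges, and then find those sets.

**Contributions.** The algorithm is called CIDER (*CIrcuit Dictionary by Enumeration and Rounding*).

- **A complete dictionary.** In polynomial time and without data, CIDER lists a bounded number of circuits that represent all circuits within the budget (Theorem 1).
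- **Near-optimal circuits and behaviors.** The list optimizes sufficiency and necessity to additive error $\varepsilon$ without exceeding the budget. It also optimizes jointly over circuits and the partition of a dataset into behaviors (Corollaries 1 and 2).
- **Sharpness.** No weaker Schatten norm suffices unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Time exponential in a power of $1/\varepsilon$ is necessary under the randomized exponential time hypothesis (Theorem 2).

The pattern of sampling, guessing, solving a convex program and rounding is due to Arora et al. (1999), with a weighted version by Fernandez de la Vega et al. (2005). The short descriptions use Maurey's method (Pisier, 1981), as do covering bounds for networks (Bartlett et al., 2017; Barron & Klusowski, 2018). Those bounds do not say which elements of a cover are realized by circuits. Lemma 1 is the standard sampling argument for zonotopes (Bourgain et al., 1989; Talagrand, 1990). What is new here is the labeling that makes mask selection convex across all layers, and the control of the edge count relative to $k$ however small $k$ is.

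## 2 Preliminaries and Problem Formulation

### 2.1 Bounded GNNs

**Definition 1 (Bounded GNN).** Let $B\ge2$. An *$(L,B)$-GNN* has layers of neurons $V_0,\dots,V_L$, where $V_0$ indexes the node features and $V_L$ the logits. Each layer $\ell\ge1$ has an activation $\psi_\ell$ (ReLU or the identity), a bias $b_\ell$, and at most $B$ incoming weight matrices. Write $m:q\to\ell$ if the matrix $W_m\in\mathbb Q^{V_\ell\times V_q}$ reads layer $q<\ell$. The requirements are
$$\|W_m\|_F\le B,\qquad \|b_\ell\|_2\le B,\qquad |V_L|\le B.$$
A layer $\ell\ge1$ is *narrow* if $|V_\ell|\le B$. The other widths are arbitrary. All parameters are rational, and the *size* of the model is its bit length.

Suppose a $c$-class model is trained on cross-entropy plus $\frac\mu2\|\theta\|^2$ and does no worse than the zero model. Then $\|\theta\|^2\le2\ln(c)/\mu$ at every width, which gives the norm bounds.

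For a matrix $H$ with one row per graph node, $\|H\|$ denotes the largest Euclidean norm of a row. For a square matrix $P$, $\|P\|_\infty$ denotes the largest absolute row sum.

**Definition 2 (Experiment).** An *experiment* $\omega$ consists of:

- a finite node set $U$;
- clean and corrupted features $X,X^-\in\mathbb R^{U\times V_0}$, whose rows have $\ell_1$-norm at most 1;
- for each $m:q\to\ell$, a clean aggregation rule $A_m$ and a corrupted rule $A_m^-$.

A rule $A$ maps the activations $Q$ of the narrow layers before $\ell$ to a $U\times U$ matrix, with $\|A(Q)\|_\infty\le B$ and $\|A(Q)-A(Q')\|_\infty\le B\|Q-Q'\|$.

Constant rules cover mean aggregation and mean pooling on all graphs, and GCN or sum aggregation on graphs of bounded degree. So GCN, GIN and GraphSAGE are included. Attention is included when its scores are computed by a narrow layer. Categorical features are allowed, with any signature dampened by any factor as in GRACE.

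Throughout, $O(\cdot)$ hides constants that depend only on $L$ and $B$, and $\mathrm{poly}$ is a polynomial of absolute degree.

### 2.2 Circuit Discovery

**Definition 3 (Circuit).** The *edges* $E$ are the entries of the weight matrices. A *circuit* is a set $C\subseteq E$, and $W_m^C$ is $W_m$ with its entries outside $C$ set to zero. The corrupted run and the run of $C$ start from $H_-^0=X^-$ and $H_C^0=X$, and continue with
$$H_-^\ell=\psi_\ell\Big(\sum_{m:q\to\ell}P_m^-H_-^qW_m^\top+b_\ell\Big),\tag{1}$$
$$H_C^\ell=\psi_\ell\Big(\sum_{m:q\to\ell}\big[P_m^CH_C^q(W_m^C)^\top+P_m^-H_-^q(W_m-W_m^C)^\top\big]+b_\ell\Big).\tag{2}$$
Here $P_m^-$ and $P_m^C$ are $A_m^-$ and $A_m$, each evaluated in its own run. The output is $\Phi_C(\omega)=H_C^L$.

Thus $\Phi_E$ is the clean output, $\Phi_\emptyset$ the corrupted output, and $\Phi_{E\setminus C}$ the output with $C$ knocked out. Let $\mathcal L_\omega(Z)=D_{\rm KL}(\operatorname{softmax}\Phi_E(\omega)\,\|\operatorname{softmax}Z)$, averaged over rows. On a dataset of experiments, GRACE's sufficiency and necessity are
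$$\sigma(C)=1-\frac{\operatorname{avg}_\omega\mathcal L_\omega(\Phi_C)}{\zeta},\qquad \nu(C)=\frac{\operatorname{avg}_\omega\mathcal L_\omega(\Phi_{E\setminus C})}{\zeta},\qquad \zeta=\operatorname{avg}_\omega\mathcal L_\omega(\Phi_\emptyset).$$

GRACE also asks that circuits be connected end to end. Neither score uses this condition, and it is not imposed here. If each layer is given a dummy neuron with zero weights, ignored at the output, then any $k$ edges can be connected through the dummies by at most $2k+2L$ zero-weight edges. This changes no run.

**Attribution can miss the best circuit.** Let three linear hidden neurons compute the logit $2x-2x+x$, with $x=1$ corrupted to $0$. Each edge's attribution is proportional to the coefficient of its path. For $k=4$, the heaviest circuit consists of the two cancelling paths and has $\sigma=\nu=0$. The third path has $\sigma=\nu=1$.

**Problem 1 (Circuit dictionary).** Define the pseudometric
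$$\operatorname{dist}(C,C')=\sup_\omega\max\big\{\|\Phi_C(\omega)-\Phi_{C'}(\omega)\|,\ \|\Phi_{E\setminus C}(\omega)-\Phi_{E\setminus C'}(\omega)\|\big\},$$
where the supremum is over all experiments. Given $k\ge1$ and $\varepsilon\in(0,1)$, find an *$\varepsilon$-dictionary*: a list of circuits with at most $k$ edges each, such that every circuit with at most $k$ edges is within distance $\varepsilon$ of a listed one.

## 3 CIDER: Proposed Methodology

**Theorem 1.** *Given an $(L,B)$-GNN, a budget $k$ and $\varepsilon\in(0,1)$, a randomized algorithm returns, with probability at least $0.99$, an $\varepsilon$-dictionary of at most*
$$K=2^{O(\varepsilon^{-20})}$$
*circuits. Its running time is $2^{O(\varepsilon^{-20})}\,\mathrm{poly}(\mathrm{size})$.*

Fix a rational $\gamma=\Theta(\varepsilon)$ with a sufficiently small constant. Then fix an integer $s=\Theta(\gamma^{-10})$ with a sufficiently large constant.

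### 3.1 Roadblock 1: Describing Circuits

**Pruning.** A *row* $\rho=(m,i)$ has weights $w_{\rho j}=W_m[i,j]$ and Euclidean norm $r_\rho$. Let $c_j$ be the Euclidean norm of all weights leaving neuron $j$. Then $\sum_\rho r_\rho^2=\sum_jc_j^2=O(1)$.

First delete the input features with $c_j\le\gamma$. In the remaining network, call an edge *eligible* if
$$\gamma/\sqrt k\ \le\ |w_{\rho j}|\ \le\ r_\rho c_j/\gamma.\tag{3}$$

**Proposition 1.**

1. *The deletion changes every output $\Phi_C(\omega)$ by $O(\gamma)$ and leaves $O(\gamma^{-2})$ input features.*
2. *A circuit with at most $k$ edges is within distance $O(\gamma)$ of its set of eligible edges.*
3. *A circuit with between $k$ and $(1+\gamma^2)k$ edges is within distance $O(\gamma)$ of its $k$ edges of largest magnitude.*

PROOF. See App. B.

The rest of the construction takes place in the reduced network.

**Sampling neurons.** Build $S_\ell\subseteq V_\ell$ for $\ell=0,\dots,L$ in order. Put $a_i=0$ on $V_0$. For $i\in V_\ell$ with $\ell\ge1$, put
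$$a_i^2=b_\ell[i]^2+\sum_{m:q\to\ell}\ \sum_{t\in S_q}W_m[i,t]^2/\pi_t.$$
Let $\pi_i$ be the smallest number in $\{1,\frac14,\frac1{16},\dots\}$ that is at least
$$\min\{1,\ s(a_i^2+c_i^2+1/|V_\ell|)\}.$$
Include each $i$ in $S_\ell$ independently with probability $\pi_i$, and let $S=\bigcup_\ell S_\ell$.

A neuron is *heavy* if $\pi_i=1$ and *light* otherwise. Since $s\ge\max(B,|V_0|)$, all neurons of $V_0$ and of narrow layers are heavy. Write $\Lambda_q$ for the light neurons of $V_q$. They satisfy
$$a_j^2+c_j^2\le\pi_j/s.\tag{4}$$

The quantity $\sum_ia_i^2+\sum_{t\in S}a_t^2/\pi_t+|S|/s$ has expectation $O(1)$. Indeed, $\mathbb E[\mathbf 1_{t\in S}/\pi_t]=1$ bounds the first two terms, and $\pi_i\le4s(a_i^2+c_i^2+1/|V_\ell|)$ bounds the third. Let $T=O(1)$ be ten times this bound. The sample is *tame* if the quantity is at most $T$, which has probability at least $0.9$.

**Labels.** A *label* $\tau$ of $i\in V_\ell$, $\ell\ge1$, has one bit $\tau(m,t)$ for each $m:q\to\ell$ and $t\in S_q$. The bit must be 0 if that edge into $i$ is ineligible. Define
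$$\theta_{i\tau}=\left(\Big(\tfrac{\tau(m,t)W_m[i,t]}{\sqrt{\pi_t}}\Big)_{m,t},\ \Big(\tfrac{(1-\tau(m,t))W_m[i,t]}{\sqrt{\pi_t}}\Big)_{m,t},\ b_\ell[i]\right),\qquad \varphi_{i\tau}(\xi)=\psi_\ell\big(\langle\theta_{i\tau},\xi\rangle\big).$$
The vector $\theta_{i\tau}$ is rational and has norm $a_i$ for every $\tau$.

For each layer, fix a rational $1/s$-net $N$ inside the unit ball of the $\xi$-space, and put $\|f\|_N=\max_{\xi\in N}|f(\xi)|$. For a tame sample, a neuron has $2^{O(s)}$ labels, and a grid gives $|N|=2^{O(s\log s)}$.

**Skeletons.** A *skeleton* $\kappa$ assigns a label $\kappa_t$ to each $t\in S\setminus V_0$. A tame sample has at most $K_0=2^{O(s^2)}$ skeletons. For a row $\rho=(m,i)$ with $m:q\to\ell$, and a label $\tau$ of $i$, put
$$F_{\rho\tau}=\sum_{t\in S_q\cap\Lambda_q}\frac{\tau(m,t)\,w_{\rho t}}{\pi_t}\varphi_{t\kappa_t},\qquad F_\rho=\sum_{t\in S_q\cap\Lambda_q}\frac{w_{\rho t}}{\pi_t}\varphi_{t\kappa_t}.$$

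**Definition 4 (Following a skeleton).** Let $M_{\rho j}\in\{0,1\}$ be the indicator of a circuit. The circuit *follows $\kappa$ with defect $d$* if all non-input neurons can be given labels $\tau_i$ such that the following hold.

(i) Every heavy non-input neuron $j$ has $\tau_j=\kappa_j$, and every edge leaving a heavy neuron $j$ has $M_{(m,i)j}=\tau_i(m,j)$.

(ii) $\sum_\rho\big(\|D_\rho\|_N^2+\|D'_\rho\|_N^2\big)\le d^2$, where for $\rho=(m,i)$,
$$D_\rho=\sum_{j\in\Lambda_q}M_{\rho j}w_{\rho j}\varphi_{j\tau_j}-F_{\rho\tau_i},\qquad D'_\rho=\sum_{j\in\Lambda_q}w_{\rho j}\varphi_{j\tau_j}-F_\rho.$$

**Proposition 2.** *For a tame sample, two circuits that follow the same skeleton with defect $\gamma$ are at distance $O(\gamma)$.*

PROOF. See App. C.

### 3.2 Roadblock 2: Realizing Descriptions

The right choice for an edge depends on the labels of both endpoints, so a direct relaxation is bilinear. To remove the product, require the earlier layers to support *every* label of a neuron, and charge the budget only for the label it takes. The charge is the sample's estimate of the number of edges. Its light and heavy parts are
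$$n_{\rho\tau}=\sum_{t\in S_q\cap\Lambda_q}\frac{\tau(m,t)}{\pi_t},\qquad h_{\rho\tau}=\sum_{t\in V_q\setminus\Lambda_q}\tau(m,t).$$

The program $\mathcal P(\kappa)$ has a probability vector $(x_{i\tau})_\tau$ for each non-input neuron, with $x_{i\kappa_i}=1$ if $i$ is heavy. For each row $\rho=(m,i)$ it has variables $u_\rho,z_\rho\ge0$ and
$$0\le y_{\rho\tau j\tau'}\le x_{j\tau'},$$
where $\tau$ is a label of $i$, $j\in\Lambda_q$, and $\tau'$ is a label of $j$. It minimizes $\sum_\rho u_\rho^2$ subject to the following constraints, for all $\rho$ and $\tau$:
$$\Big\|\sum_{j,\tau'}y_{\rho\tau j\tau'}w_{\rho j}\varphi_{j\tau'}-F_{\rho\tau}\Big\|_N\le u_\rho,\qquad \Big\|\sum_{j,\tau'}x_{j\tau'}w_{\rho j}\varphi_{j\tau'}-F_\rho\Big\|_N\le u_\rho,\tag{5}$$
$$\sum_{j,\tau'}y_{\rho\tau j\tau'}\le n_{\rho\tau}+z_\rho,\tag{6}$$
$$\sum_{\rho=(m,i)}\Big(z_\rho+\sum_\tau x_{i\tau}(n_{\rho\tau}+h_{\rho\tau})\Big)\le(1+\gamma^2/2)\,k.\tag{7}$$
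All constraints are linear. For a tame sample this is a convex quadratic program of size $2^{O(s\log s)}\mathrm{poly}(\mathrm{size})$. Such programs can be solved exactly in time polynomial in their size (Kozlov et al., 1980).

**Proposition 3.** *Fix a circuit $C$ of at most $k$ eligible edges. With probability at least $1/2$, the sample is tame and there is a skeleton $\kappa$ such that $C$ follows $\kappa$ with defect $\gamma$ and $\mathcal P(\kappa)$ has value $O(1/s)$.*

PROOF. See App. D.1.

**Rounding.** Draw labels $\tau_i\sim x_i$ independently. For $\rho=(m,i)$ and heavy $j$, set $M_{\rho j}=\tau_i(m,j)$. For light $j$, independently set $M_{\rho j}=1$ with probability $y_{\rho\tau_ij\tau_j}/x_{j\tau_j}$.

**Proposition 4.** *Rounding a feasible solution of value $v$ gives a circuit of expected size at most $(1+\gamma^2/2)k$. It follows $\kappa$ with a defect $d$ satisfying $\mathbb E\,d^2=O(v+1/s)$.*

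PROOF. See App. D.2.

### 3.3 Dictionary Extraction

One *round* of CIDER has three steps.

1. Draw the sample. If it is not tame, output nothing.
2. For each skeleton $\kappa$, solve $\mathcal P(\kappa)$. If it is feasible, round an optimal solution.
3. Output the resulting circuits, cutting any that exceed the budget down to their $k$ largest edges.

PROOF OF THEOREM 1. Fix a circuit $C$ with at most $k$ edges. Apply Proposition 3 to its eligible part and suppose that its conclusion holds for $\kappa$.

By Markov's inequality, the circuit rounded from $\mathcal P(\kappa)$ has at most $(1+\gamma^2)k$ edges with probability at least
$$1-\frac{1+\gamma^2/2}{1+\gamma^2}\ge\frac{\gamma^2}4.$$
Its defect exceeds $\gamma$ with probability $O(1/(s\gamma^2))\le\gamma^2/8$. If it meets the size bound and has defect at most $\gamma$, Propositions 1 and 2 place the output within $O(\gamma)\le\varepsilon/3$ of $C$, in the original network. So a round comes within $\varepsilon/3$ of $C$ with probability at least $\beta=\gamma^2/16$.

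Let $\mathcal N$ be a maximal family of circuits with at most $k$ edges and pairwise distances greater than $2\varepsilon/3$. A round has at most $K_0$ outputs, and each is within $\varepsilon/3$ of at most one member of $\mathcal N$. Taking expectations gives $\beta|\mathcal N|\le K_0$.

Run $\lceil\beta^{-1}\ln(100K_0/\beta)\rceil$ independent rounds. With probability at least $0.99$, every member of $\mathcal N$ is within $\varepsilon/3$ of an output. By maximality, every circuit with at most $k$ edges is then within $\varepsilon$ of an output. The bounds on length and time follow from $K_0=2^{O(s^2)}=2^{O(\varepsilon^{-20})}$. ∎

## 4 Consequences

### 4.1 RQ1: Can the Best Circuit Be Found?

**Corollary 1.** *Let a dataset have $\zeta\ge\zeta_0$, where $\zeta_0\in(0,1]$. In time $2^{O((\varepsilon\zeta_0)^{-20})}\mathrm{poly}(\mathrm{size})$, with probability at least $0.99$, one obtains a list with the following property. For every circuit $C$ with $|C|\le k$, it contains a circuit $C'$ with*
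$$|C'|\le k,\qquad|\sigma(C')-\sigma(C)|\le\varepsilon,\qquad|\nu(C')-\nu(C)|\le\varepsilon.$$

PROOF. The gradient of the KL divergence in its second logit vector is a difference of two probability vectors. Hence $\mathcal L_\omega$ is $\sqrt2$-Lipschitz. Apply Theorem 1 with accuracy $\varepsilon\zeta_0/2$. ∎

Evaluating the list on the dataset therefore maximizes $\sigma$, $\nu$ or $\min(\sigma,\nu)$ to within $\varepsilon$. By trying every $k$, one finds a circuit with both scores at least $t-\varepsilon$ that is no larger than the smallest circuit with both scores at least $t$.

### 4.2 RQ2: Can the Behaviors Be Found as Well?

Give each experiment $\omega$ a loss that is a 1-Lipschitz function of $(\Phi_C(\omega),\Phi_{E\setminus C}(\omega))$, in the maximum of the two norms.

**Corollary 2.** *Let an $\varepsilon$-dictionary have $K$ members.*

1. *The set of all experiments splits into at most $K$ classes, each served by one circuit. On every single experiment, that circuit is within $\varepsilon$ of the best circuit of at most $k$ edges for that experiment.*
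2. *Consider choosing $t$ circuits of at most $k$ edges and assigning each experiment of a dataset to one of them, so as to minimize the average loss. Testing $K^t$ tuples solves this problem to within $\varepsilon$.*

PROOF. Replacing a circuit by its representative changes every loss by at most $\varepsilon$. For (1), assign each experiment to its best listed circuit. For (2), replace each circuit of an optimal tuple by its representative, and assign each experiment to its best member of the tuple. ∎

At a fixed accuracy, then, the number of behaviors that need different circuits is bounded independently of the width and the data.

### 4.3 RQ3: Is the Norm Condition Needed?

The Schatten $p$-norm of a matrix is the $\ell_p$-norm of its singular values. For $p\le2$ it dominates the Frobenius norm, so Theorem 1 applies.

**Theorem 2.**

(a) *Fix $p>2$ and $\alpha\in(0,1)$. Consider eight-layer networks with one matrix per layer. All biases and seven matrices have Euclidean or Frobenius norm at most 2, and the remaining matrix has Schatten $p$-norm at most 2. For a single one-node experiment, with $\zeta$ an absolute constant, it is NP-hard to distinguish these cases:*

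- *some circuit with at most $k$ edges has $\sigma=\nu=1$;*
- *every circuit with at most $k|E|^{1-\alpha}$ edges has $\sigma\le\alpha$.*

(b) *Under the randomized exponential time hypothesis, $\varepsilon$-dictionaries of $(5,2)$-GNNs cannot be computed in time $2^{o(\varepsilon^{-2/5})}\mathrm{poly}(\mathrm{size})$.*

PROOF. See App. E.

## 5 Conclusion

At fixed depth and Frobenius norm, circuit discovery has an approximation scheme for sufficiency and necessity themselves. A single list, computed from the weights, serves every behavior, dataset and corruption. Among Schatten norms, tractability ends exactly at the one that weight decay penalizes.

**Limitations.** The result settles a complexity question and is not a practical procedure. The exponent 20 is not optimized, and the hidden constants grow rapidly with depth. At the widths used in GRACE, the bound is worse than exhaustive search. The error is additive, and the returned circuits need not be connected (§2.2). Sum pooling requires $B$ to be at least the number of nodes. Identity residual connections, normalization layers and learned edge-feature maps are not treated.

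## A Probabilistic Tools

For a random vector $Z$ in a normed space, write $[\![Z]\!]=(\mathbb E\|Z\|^2)^{1/2}$. Let $\eta_j$ be independent uniform signs.

**Symmetrization.** For independent $Z_j$ with independent copies $Z_j'$,
$$\Big[\!\!\Big[\sum_j(Z_j-\mathbb EZ_j)\Big]\!\!\Big]\le\Big[\!\!\Big[\sum_j\eta_j(Z_j-Z_j')\Big]\!\!\Big]\le2\Big[\!\!\Big[\sum_j\eta_jZ_j\Big]\!\!\Big].\tag{8}$$

**Contraction** (Ledoux & Talagrand, 1991, Theorem 4.12). Let $\mathcal T\subset\mathbb R^n$ be bounded, and let $f_j$ be 1-Lipschitz with $f_j(0)=0$. Then
$$\Big[\!\!\Big[\sup_{t\in\mathcal T}\Big|\sum_j\eta_jf_j(t_j)\Big|\Big]\!\!\Big]\le2\Big[\!\!\Big[\sup_{t\in\mathcal T}\Big|\sum_j\eta_jt_j\Big|\Big]\!\!\Big].$$

Fix reals $\lambda_j$ and labels $\tau_j$ for neurons of one layer. Apply contraction with $t_j=|\lambda_j|\langle\theta_{j\tau_j},\xi\rangle$ and $f_j=\operatorname{sign}(\lambda_j)\psi_\ell$. Since $\psi_\ell$ is positively homogeneous, this gives, in the norm $\|\cdot\|_N$,
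$$\Big[\!\!\Big[\sum_j\eta_j\lambda_j\varphi_{j\tau_j}\Big]\!\!\Big]\le2\Big(\sum_j\lambda_j^2a_j^2\Big)^{1/2}.\tag{9}$$

**Lemma 1.** *Let $g_1,\dots,g_n$ lie in a finite-dimensional normed space, and let $\delta_j$ be independent Bernoulli variables with means $\pi_j>0$. Put*
$$\Gamma=\max_{\tau\in[0,1]^n}\ \min_{y\in[0,1]^n}\Big\|\sum_jy_jg_j-\sum_j\tau_j\delta_jg_j/\pi_j\Big\|.$$
*Then $[\![\Gamma]\!]\le4\,[\![\sum_j\eta_j\delta_jg_j/\pi_j]\!]$.*

PROOF. The distance from a point $v$ to a compact convex set $\mathcal K$ is $\max_{\|f\|_*\le1}\big(f(v)-\max_{\mathcal K}f\big)$. Maximizing also over $\tau$ gives
$$\Gamma=\max_{\|f\|_*\le1}\sum_j(\delta_j/\pi_j-1)\,f(g_j)_+.$$
Apply (8) in the space of continuous functions on the dual unit ball. Then condition on the $\delta_j$ and apply contraction to $t\mapsto t_+$. ∎

## B Pruning: Proof of Proposition 1

The inequality $\|PHW^\top\|\le\|P\|_\infty\|H\|\|W\|_{\rm op}$ holds, and masking does not increase a Frobenius norm. By induction, all activations in (1) and (2) have norm $O(1)$.

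Compare two versions of these runs, and suppose their layers $1,\dots,\ell-1$ differ by at most $e$. Corresponding terms at layer $\ell$ differ by
$$PHW^\top-\tilde P\tilde H\tilde W^\top=(P-\tilde P)HW^\top+\tilde P\big(HW^\top-\tilde H\tilde W^\top\big).\tag{10}$$
The first term has norm $O(e)$, because the rules are Lipschitz. Hence, if the last bracket always has norm $O(e+\gamma)$, induction shows that the outputs differ by $O(\gamma)$. In particular,
$$\max_m\|W_m^C-W_m^{C'}\|_{\rm op}=O(\gamma)\quad\Longrightarrow\quad\operatorname{dist}(C,C')=O(\gamma).\tag{11}$$

**Part 1.** Each deleted column has norm at most $\gamma$, and each feature row has $\ell_1$-norm at most 1. So the bracket in (10) has norm at most $\gamma$ for matrices that read $V_0$, and at most $Be$ for the others. The bound on the number of remaining features follows from $\sum_jc_j^2=O(1)$.

**Part 2.** At most $k$ edges of the circuit violate the lower bound in (3). Together they have Frobenius norm at most $\gamma$.

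An edge that violates the upper bound satisfies $|w_{\rho j}|\le\gamma w_{\rho j}^2/(r_\rho c_j)$. Let $R$ consist of any set of such entries of one matrix. Sum over the nonzero entries of that matrix and use Cauchy–Schwarz:
$$|u^\top Rv|\le\gamma\sum_{\rho,j}\frac{|u_\rho w_{\rho j}|}{r_\rho}\cdot\frac{|v_jw_{\rho j}|}{c_j}\le\gamma\|u\|_2\|v\|_2.$$
Thus $\|R\|_{\rm op}\le\gamma$, and (11) applies.

**Part 3.** The removed edges are the smallest ones and form at most a $\gamma^2$ fraction of the circuit. Their squared weights therefore sum to $O(\gamma^2)$, and (11) applies. ∎

## C Skeletons: Proof of Proposition 2

Fix an experiment and a circuit $C$ that follows $\kappa$ with labels $\tau_i$. Name its three runs *corrupt*, *circuit* and *knockout*. In each run $\circ$, the pre-activation of layer $\ell$ is
$$\sum_{m:q\to\ell}\big[P_m^{\circ'}H_{\circ'}^q(W_m^C)^\top+P_m^{\circ''}H_{\circ''}^q(W_m-W_m^C)^\top\big]+b_\ell.$$
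For the three runs, the pair $(\circ',\circ'')$ is respectively (corrupt, corrupt), (circuit, corrupt) and (corrupt, knockout).

**The skeleton's runs.** Put $Y_\circ^0=H_\circ^0$. For $\ell\ge1$, define
$$\Xi_\circ^\ell=\Big[(\hat P_m^{\circ'}Y_{\circ'}^q)_{m:q\to\ell},\ (\hat P_m^{\circ''}Y_{\circ''}^q)_{m:q\to\ell},\ \mathbf 1\Big],\qquad Y_\circ^\ell[v,t]=\frac{\varphi_{t\kappa_t}(\Xi_\circ^\ell[v])}{\sqrt{\pi_t}}\quad(t\in S_\ell).$$
Here $\hat P_m^\circ$ is the rule of run $\circ$, evaluated on the matrices $Y_\circ$ of the narrow layers. These objects depend on the experiment, the sample and $\kappa$, but not on $C$. Tameness gives $\|Y_\circ^\ell\|\le\sqrt T\|\Xi_\circ^\ell\|$, so by induction all $Y$ and $\Xi$ have norm $O(1)$.

Put $\hat H_\circ^0=H_\circ^0$ and $\hat H_\circ^\ell[v,i]=\varphi_{i\tau_i}(\Xi_\circ^\ell[v])$. By Definition 4(i), $\hat H_\circ^\ell=Y_\circ^\ell$ on narrow layers.

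**Comparison.** Let $e_\ell$ be the largest $\|H_\circ^q-\hat H_\circ^q\|$ over the three runs and all $q\le\ell$. Then $e_0=0$. Let $\Theta_m[i,t]=\tau_i(m,t)W_m[i,t]/\sqrt{\pi_t}$, and drop the run index.

Where the pre-activation of $H^\ell$ has the term $P_mH^q(W_m^C)^\top$, that of $\hat H^\ell$ has $\hat P_mY^q\Theta_m^\top$. The contributions of heavy neurons cancel by Definition 4(i), so
$$\big(\hat H^q(W_m^C)^\top-Y^q\Theta_m^\top\big)[v,i]=D_{(m,i)}(\Xi^q[v]).\tag{12}$$
For $q=0$ all neurons are heavy, and the left side is zero.

For $\rho=(m,i)$, the function $D_\rho$ is positively homogeneous. By Cauchy–Schwarz and tameness, its Lipschitz constant is at most
$$\sum_j|w_{\rho j}|a_j+\sum_{t\in S_q}|w_{\rho t}|a_t/\pi_t\le(r_\rho+a_i)\sqrt T.$$
Hence, for every $\xi$,
$$|D_\rho(\xi)|\le\big(\|D_\rho\|_N+(r_\rho+a_i)\sqrt T/s\big)\|\xi\|_2.$$
Summing squares over $i$ shows that the matrix in (12) has norm $O(\gamma+1/s)=O(\gamma)$. Therefore
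$$\|H^q(W_m^C)^\top-Y^q\Theta_m^\top\|=O(e_{\ell-1}+\gamma).$$
The terms with $W_m-W_m^C$ satisfy the same bound, with $D'_\rho-D_\rho$ in place of $D_\rho$. Also $\|P_m-\hat P_m\|_\infty=O(e_{\ell-1})$.

By (10), $e_\ell=O(e_{\ell-1}+\gamma)$, and so $e_L=O(\gamma)$. Since $V_L$ is narrow, $\Phi_C$ is within $O(\gamma)$ of $Y^L_{\rm circuit}$, and $\Phi_{E\setminus C}$ is within $O(\gamma)$ of $Y^L_{\rm knockout}$. The same holds for the second circuit, and the constants do not depend on the experiment. ∎

## D The Convex Program

### D.1 Feasibility: Proof of Proposition 3

Let $M$ be the indicator of $C$. Give each non-input neuron $i$ the label $\tau_i^*(m,t)=M_{(m,i)t}$. Let $\kappa$ be the restriction of $\tau^*$ to the sample, and let $x_i$ be the point mass at $\tau_i^*$. Definition 4(i) then holds.

Fix a row $\rho=(m,i)$ with $m:q\to\ell$. If $q=0$ or $r_\rho=0$, set its variables $y,u,z$ to zero. Its constraints (5) and (6) hold, its defects vanish, and its charge in (7) is its exact number of circuit edges.

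Otherwise, condition on $S_0,\dots,S_{q-1}$. This fixes the net, and it fixes $\pi_j$, $a_j$ and $\varphi_j:=\varphi_{j\tau_j^*}$ for all $j\in V_q$. The indicators $\delta_j=\mathbf 1_{j\in S_q}$ are now independent. Let $J$ be the set of $j\in\Lambda_q$ whose edge in $\rho$ is eligible, and put $\mu=\gamma^3/(kr_\rho)$.

**Two variance bounds.** By (4),
$$\sum_{j\in\Lambda_q}w_{\rho j}^2a_j^2/\pi_j\le r_\rho^2/s.\tag{13}$$
For $j\in J$, use (4), then the upper bound in (3), then the lower bound in (3):
$$\frac1{\pi_j}\le\frac1{sc_j^2}\le\frac{r_\rho^2}{s\gamma^2w_{\rho j}^2}\le\frac{r_\rho^2k^2w_{\rho j}^2}{s\gamma^6}.$$
Summing over $J$ gives
$$\mu^2\sum_{j\in J}1/\pi_j\le r_\rho^2/s.\tag{14}$$

**The defect of $C$.** Here $D_\rho=\sum_{j\in\Lambda_q}(1-\delta_j/\pi_j)M_{\rho j}w_{\rho j}\varphi_j$, and $D'_\rho$ is the same sum without $M_{\rho j}$. Apply (8), then (9) conditionally on the $\delta_j$, then (13). This gives
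$$[\![D_\rho]\!],\ [\![D'_\rho]\!]\le4r_\rho/\sqrt s.\tag{15}$$

**Supporting all labels.** Apply Lemma 1 to $g_j=(w_{\rho j}\varphi_j,\mu)$ for $j\in J$, with the norm $\|(f,t)\|=\|f\|_N+|t|$. By (9), (13) and (14),
$$[\![\Gamma]\!]\le4\big(2r_\rho/\sqrt s+r_\rho/\sqrt s\big)=12r_\rho/\sqrt s.$$
Every label $\tau$ of $i$ vanishes on ineligible edges. So for each $\tau$ there is $y^\tau\in[0,1]^J$ with
$$\Big\|\sum_{j\in J}y_j^\tau w_{\rho j}\varphi_j-F_{\rho\tau}\Big\|_N\le\Gamma,\qquad\sum_{j\in J}y_j^\tau\le n_{\rho\tau}+\Gamma/\mu.$$
Set $y_{\rho\tau j\tau_j^*}=y_j^\tau$ for $j\in J$, and set the other $y$ variables of the row to zero. Put $u_\rho=\Gamma+\|D'_\rho\|_N$ and $z_\rho=\Gamma/\mu$. Then (5) and (6) hold, and $[\![u_\rho]\!]\le16r_\rho/\sqrt s$.

**The budget.** The charge $n_{\rho\tau_i^*}+h_{\rho\tau_i^*}$ equals $\sum_jM_{\rho j}\delta_j/\pi_j$. Its mean is $k_\rho=\sum_jM_{\rho j}$. By (14), its standard deviation is at most $r_\rho/(\mu\sqrt s)$. Therefore
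$$\mathbb E\Big[z_\rho+\big|n_{\rho\tau_i^*}+h_{\rho\tau_i^*}-k_\rho\big|\Big]\le\frac{13r_\rho}{\mu\sqrt s}=\frac{13kr_\rho^2}{\gamma^3\sqrt s}.\tag{16}$$

**Conclusion.** The upper bounds above do not depend on the conditioning, so they hold unconditionally. Sum them over rows, using $\sum_\rho r_\rho^2=O(1)$.

By the choice of $s$, the sum of (16) is at most $\gamma^2k/20$. Since $\sum_\rho k_\rho\le k$, Markov's inequality shows that (7) holds with probability at least $0.9$. Likewise, the objective is $O(1/s)$ with probability at least $0.9$. By (15), the defect of $C$ is $O(1/\sqrt s)\le\gamma$ with probability at least $0.9$. These three events and tameness hold together with probability at least $0.6$. ∎

### D.2 Rounding: Proof of Proposition 4

Definition 4(i) holds by construction. Fix $\rho=(m,i)$ and condition on $\tau_i=\tau$. The pairs $(\tau_j,M_{\rho j})$ for $j\in\Lambda_q$ are independent, and
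$$\Pr[\tau_j=\tau',\ M_{\rho j}=1]=y_{\rho\tau j\tau'}.$$

By (6), the expected number of edges in the row is at most $h_{\rho\tau}+n_{\rho\tau}+z_\rho$. Averaging over $\tau$, summing over rows and using (7) gives the size bound.

By (5), the conditional means of $D_\rho$ and $D'_\rho$ have norm at most $u_\rho$. Light neurons have $a_j^2\le1/s$. So, by (8) and (9), each of $D_\rho$ and $D'_\rho$ deviates from its conditional mean by at most
$$4\Big(\sum_{j\in\Lambda_q}w_{\rho j}^2a_j^2\Big)^{1/2}\le4r_\rho/\sqrt s$$
in $[\![\cdot]\!]$. Hence
$$\mathbb E\,d^2\le2\sum_\rho\big(u_\rho+4r_\rho/\sqrt s\big)^2=O(v+1/s).\qquad∎$$

## E Hardness: Proof of Theorem 2

The experiment has one node, and every aggregation matrix equals 1. Its single feature $x$ is 1 when clean and 0 when corrupted. Fix a 3-CNF formula with $n$ variables and $n'\ge1$ clauses. The construction uses a pathway that is silent in both unpatched runs, in the spirit of the dormant pathways of Makelov et al. (2023).

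**The gadget.** It has five ReLU layers. Below, $a$ ranges over variables and $c$ over clauses.

| Layer | Neurons | Clean value | Corrupted value |
|---|---|---|---|
| 1 | $g=x_+,\quad g'=x_+$ | 1 | 0 |
| 2 | $y_a=(1+g-g')_+$ | 1 | 1 |
| 3 | literals $t_a=(y_a-1)_+,\quad\bar t_a=(1-y_a)_+$ | 0 | 0 |
| 4 | $v_c=(1-\text{sum of the literals of }c)_+$ | 1 | 1 |
| 5 | $o=(1-\sum_cv_c)_+$ | 0 | 0 |

*Soundness.* In the run of any circuit, each edge carries either the current or the corrupted value of its source. So $y_a\in\{0,1,2\}$, the literals lie in $\{0,1\}$, and $t_a$ and $\bar t_a$ are never both 1. Next, $v_c\in\{0,1\}$, and $v_c=0$ only if a literal of $c$ equals 1. Finally, $o\in\{0,1\}$, and $o=1$ only if every $v_c=0$. Thus $o=0$ for all circuits if the formula is unsatisfiable.

*Completeness.* Given a satisfying assignment, take all edges except $g'\to y_a$ for true variables and $g\to y_a$ for false variables. Then $o=1$.

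*Scaling.* Let $R=\lceil\sqrt{2n+3n'}\rceil$. Divide all weights by $R$, and divide the biases of layer $\ell$ by $R^\ell$. Every matrix and bias now has norm at most 1, and $o\in\{0,R^{-5}\}$.

**Part (b).** Take the gadget alone, with $k=|E|$ and $\varepsilon=R^{-5}/2$. An $\varepsilon$-dictionary contains a circuit with nonzero output exactly when the formula is satisfiable. Since $\varepsilon^{-2/5}=O(n+n')$, the stated running time would solve 3-SAT in randomized time $2^{o(n+n')}$. By the sparsification lemma (Impagliazzo et al., 2001), this contradicts the hypothesis.

**Part (a): the amplifier.** Let $h$ be a power of 4, and let $\mathsf H$ be the $h\times h$ Sylvester–Hadamard matrix. Append three layers without biases.

- Layer 6 has $h$ ReLU neurons, each reading $o$ with weight $h^{-1/2}$.
- Layer 7 has $h$ ReLU neurons and the weight matrix $(2R^5/h)\mathsf H$.
- The output reads each neuron of layer 7 with weight $h^{-1/2}$.

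The middle matrix has Schatten $p$-norm $2R^5h^{1/p-1/2}$. Because $p>2$, this is at most 1 for some $h$ polynomial in $R$.

If $o=0$, the output is 0 for every circuit. For a satisfiable formula, extend the circuit that makes $o=R^{-5}$ as follows. Add all edges into layer 6, exactly $h^2/2$ positive entries of $\mathsf H$, and all output edges. Call this edge set $C_0$. Its output is
$$R^{-5}\cdot h^{-1/2}\cdot\frac{2R^5}{h}\cdot\frac{h^2}2\cdot h^{-1/2}=1.$$

**Part (a): the model.** Place two amplified gadgets in parallel with a *diffuse branch*. This branch is a chain of six neurons with unit weights, followed by $D$ neurons whose incoming and outgoing weights are $D^{-1/2}$. Here $D$ is a perfect square. The logits are $(f,0)$, where
$$f=\text{diffuse branch}+\text{first gadget}-\text{second gadget}.$$
Each matrix consists of three blocks of norm at most 1, and the matrix of layer 7 is block diagonal. So the required norm bounds hold. The clean run has $f=1$ and the corrupted run has $f=0$, so $\zeta$ is an absolute constant. Let $k$ be the number of edges in the two gadgets.

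*Satisfiable case.* Let $C$ consist of $C_0$ in the first gadget and the complement of $C_0$ in the second. In the run of $C$, the output edges of the other two branches carry corrupted values, so $f=0+1-0=1$. In the run of $E\setminus C$, $f=1+0-1=0$. Hence $\sigma(C)=\nu(C)=1$.

*Unsatisfiable case.* Both gadgets always output 0, so every circuit has $0\le f\le|C|/D$. Counting zero entries as well, $|E|$ is at most $D$ times a polynomial in $R$. Taking $D$ to be a sufficiently large polynomial in $R$ makes $k|E|^{1-\alpha}/D$ smaller than any prescribed constant. Sufficiency is a fixed continuous function of $f$ that vanishes at $f=0$. Therefore every circuit with at most $k|E|^{1-\alpha}$ edges has $\sigma\le\alpha$. ∎
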